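# AN APPROXIMATE LINEAR COMPLEMENTARITY EQUIVALENCE FOR PORTFOLIO SELECTION WITH MANY NON-NORMAL ASSETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under normal returns, expected utility maximization with a risk-free asset and linear restrictions on the risky proportions reduces to a linear complementarity problem. We prove an approximate reduction without normality, for a large number $n$ of assets. Suppose that standardized portfolio returns have bounded third absolute moments. Take any convex restrictions and any concave utility satisfying smoothness, curvature and bounded-risk conditions. Then one quadratic program, in which the mean vector enters only the linear term, loses $O(n^{-1/2})$ in expected utility for all but a fraction $e^{-\sqrt n}$ of the mean vectors with Sharpe ratio below a given bound. The average loss has the same order under other distributions of the mean vector, and that bound is sharp. A slower rate holds for every Lipschitz concave utility. Under uniform integrability, a Lindeberg-type condition is necessary and sufficient for the loss to vanish throughout the smooth class.

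---

An investor divides her wealth between a risk-free asset and $n$ risky assets, subject to restrictions such as upper bounds and a ban on short sales. She wants the largest expected utility. In general this is a stochastic program in $n$ variables whose solution depends on the whole joint distribution of returns.

When that distribution is normal, the two-stage procedure of Lintner [12] and Ziemba et al. [20] applies. Pang [14] showed that its first stage is a linear complementarity problem which can be solved by diagonal pivots alone. The usefulness of such methods outside the normal case depends on whether the investor's problem is still essentially quadratic.

The known exact answers require special distributions: elliptical ones (Chamberlain [3], Owen and Rabinovitch [13]), skewed relatives of these (Schuhmacher et al. [17], Framstad [5]), or those with the linear conditional means of Ross [15]. Samuelson's approximation theorem [16] requires the risk to tend to zero, and the evidence of Levy and Markowitz [11] is empirical.

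There are also related results in high dimension. Hall and Li [7] proved that conditional means are almost linear for most projections; see also [10, 18]. Bobkov, Chistyakov and Götze [2] obtained fast rates of normal approximation for most projections. These theorems concern a uniformly distributed direction and need the length of the standardized random vector to be concentrated, whereas a restricted optimal portfolio need not point in a uniform direction. Yaakoubi et al. [19] replace a smooth regularizer by a quadratic one, assuming that its third derivative is nearly diagonal.

Our aim is to show that the quadratic structure comes from the number of assets and needs very little from their distribution. We treat the mean vector as a random forecast which the investor sees before choosing. For each regular investor, as defined below, we construct one quadratic program that is nearly optimal for most forecasts of bounded Sharpe ratio. A bound on third moments suffices. The returns need no independence, symmetry, density or concentration, and the risk need not be small. The matrix of the program is a utility-weighted covariance matrix, which in general cannot be replaced by a multiple of the ordinary one.

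We first prove the equivalence and extend it to nonsmooth utilities. We then show that the data of the program can be obtained from a number of solved instances that does not grow with $n$. Next we treat the index and group models of [14], where independent residuals of bounded kurtosis allow the ordinary covariance matrix to be kept. Finally we give the necessary and sufficient condition and show that the rate is best possible.

## 1. THE APPROXIMATE EQUIVALENCE

The excess returns are $\mu+Z$, where $Z$ has mean zero and a positive definite covariance matrix $V$. Let $x$ be the vector of amounts held in the risky assets and $u$ the utility of excess wealth. The problem is

$$\text{maximize } F(x,\mu)=E_Z\,u\big(x^T(\mu+Z)\big)\quad\text{subject to } x\in K, \tag{1}$$

where $K$ is closed and convex and contains $0$. We compare it with

$$\text{maximize } (\alpha\mu+v)^Tx-\tfrac12x^TMx\quad\text{subject to } x\in K. \tag{2}$$

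The *data* of (2) are a scalar $\alpha$, a vector $v$ and a symmetric positive definite matrix $M$. They may not depend on the realized $\mu$. We write $\hat x(\mu)$ for the solution of (2) and define its loss by

$$\ell(\mu)=\sup_{x\in K}F(x,\mu)-F(\hat x(\mu),\mu).$$

The restrictions in [14] give $K=\{x\ge0: Ax\le0\}$. For example, upper bounds $d$ on the risky proportions correspond to $A=I-de^T$, with $e$ the vector of ones. For such $K$, program (2) is equivalent to the linear complementarity problem

$$s=-(\alpha\mu+v)+Mx+A^T\pi\ge0,\quad s'=-Ax\ge0,\quad x,\pi\ge0,\quad s^Tx=s'^T\pi=0. \tag{3}$$

Replacing $x,\mu,Z$ by $V^{1/2}x,\ V^{-1/2}\mu,\ V^{-1/2}Z$ preserves the forms of (1) and (2). Unless stated otherwise, we therefore take $V=I$. The Euclidean norm $|x|$ is then the standard deviation of the portfolio, and $|\mu|$ is the largest Sharpe ratio attainable without restrictions.

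The forecast $\mu$ is independent of $Z$. We assume throughout that it has a density and that, for some $0<\tau\le1$, it satisfies the Poincaré inequality

$$\operatorname{Var}f(\mu)\le\tau\,E|\nabla f(\mu)|^2\quad\text{for all Lipschitz } f. \tag{4}$$

There are two basic examples (see Ledoux [9]). The first is $N(\mu_0,\tau I)$ with arbitrary center $\mu_0$, the form of prior used by Black and Litterman [1]. The second is the uniform distribution on the ball $|\mu|\le S$, with $\tau=S^2/n$ and $n\ge S^2$.

Put $W=(1,Z)\in\mathbb R^{n+1}$, so that $E\,WW^T=I$. We call (1) *regular*, with constants $0<a\le1$ and $r,S>0$, if the following hold.

- **(R1)** $u$ is $C^3$, with $|u'(0)|\le1$, $-1\le u''\le0$ and $|u'''|\le1$.
- **(R2)** For every $|\mu|\le S$, problem (1) has a solution $x^*(\mu)$ with $|x^*(\mu)|\le r$.
- **(R3)** $E_Z[-u''(y+x^TZ)\,WW^T]\succeq aI$ whenever $|x|\le r$ and $|y|\le Sr$.

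The value $1$ in (R1) only fixes the unit of utility. Condition (R3) makes $x^*(\mu)$ unique. We do not require $u$ to be increasing.

Let $Z'$ be an independent copy of $Z$, and write $E[X;\mathcal A]$ for the expectation of $X$ over the event $\mathcal A$. Define

$$\beta=\sup_{|\theta|=1}E|\theta^TZ|^3\in[1,\infty],$$

$$\Delta=\inf_{T>0}\Big\{\tau+\tau^2E\big[|Z^TZ'|^3;\ |Z|,|Z'|\le T\big]+\tau E\big[|Z|^2;\ |Z|>T\big]\Big\}. \tag{5}$$

In Sections 1–3, $C_S$ denotes a constant depending only on $S$, and $C$ one depending only on $a,r,S$. Their values may change from line to line.

**Theorem 1.** *Suppose that (1) is regular and that $\mu$ satisfies (4). Then there are data with $aI\preceq M\preceq I$ such that*

$$E\big[\ell(\mu)+|\hat x(\mu)-x^*(\mu)|^2;\ |\mu|\le S\big]\le C_S(1+r)^4a^{-6}\Delta. \tag{6}$$

*Moreover,*

$$\Delta\le\tau+\beta^2\tau^2n^{3/2}. \tag{7}$$

*If $\mu$ is uniform on the ball $|\mu|\le S$, then for every $t>0$ we have $\ell(\mu)\le C(\Delta+t/n)$ outside a set of relative volume at most $e^{-t}$. In particular, $\ell(\mu)\le C\beta^2/\sqrt n$ outside a set of relative volume at most $e^{-\sqrt n}$.*

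**Remark 1.** Suppose that (R1) holds and $-u''\ge a$ everywhere. Then (1) is regular with $r=S/a$. Indeed, (R3) is immediate, and strong concavity gives $a|x^*|^2\le\nabla F(0,\mu)^Tx^*\le S|x^*|$.

Increasing utilities are also covered. Suppose that (R1) and (R2) hold, $u''<0$ everywhere, and $\beta<\infty$. For $w=(y,x)$ and a unit vector $d$, the inequalities of Hölder and Chebyshev give

$$E\big[(d^TW)^2;\ |w^TW|>T\big]\le4\beta^{2/3}(|w|/T)^{2/3}.$$

This is at most $1/2$ for some $T$ depending only on $\beta,r,S$. Hence (R3) holds with $a=\frac12\min_{|t|\le T}(-u''(t))$.

**Remark 2.** For $\mu\sim N(\mu_0,\tau I)$ we have $E|\mu|^2=|\mu_0|^2+n\tau$, so bounded Sharpe ratios force $\tau=O(1/n)$. When $\tau$ has exactly this order, two independent forecasts lie at a distance of order one. The theorem is therefore not a Taylor expansion in a shrinking neighborhood.

**Remark 3.** The data are explicit. Let $\tilde\mu$ be the projection of $\mu$ on the ball of radius $S$, and let $Y=x^*(\tilde\mu)^T(\tilde\mu+Z)$. We take

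$$\alpha=E\,u'(Y),\qquad M=E[-u''(Y)ZZ^T],\qquad v=E[u'(Y)Z]+M\,Ex^*(\tilde\mu). \tag{8}$$

For $\alpha>0$, the matrix $M/\alpha$ is an analogue of Rubinstein's risk aversion coefficient $-Eu''/Eu'$, which determines the portfolio under normality (Kallberg and Ziemba [8]). The data depend on $u$ and $K$. We do not claim that different investors hold the same fund.

We need two lemmas. For $w=(y,x)\in\mathbb R^{n+1}$, put

$$G(w)=E_Z\,u(w^TW),\qquad \nabla G(w)=(p(w),q(w)),\qquad H(w)=E_Z[-u''(w^TW)WW^T],$$

where $p$ is a scalar. By (R1), $G$ is $C^2$ and $0\preceq H=-\nabla^2G\preceq I$. Thus $\nabla G$ is 1-Lipschitz, $|p(w)|\le1+|w|$ and $|q(w)|\le|w|$. The gradient of $F$ in $x$ is

$$\nabla F(x,\mu)=p(w)\mu+q(w),\qquad w=(\mu^Tx,x).$$

The first lemma is a standard stability estimate.

**Lemma 1.** *Let (1) be regular.*

*(a) On the ball $|\mu|\le S$, the map $w(\mu)=(\mu^Tx^*(\mu),x^*(\mu))$ has a Lipschitz constant $b$ with $1\le b\le C_S(1+r)/a$.*

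*(b) For any data with $M\succeq aI$ and any $|\mu|\le S$, put*

$$\xi(\mu)=\nabla F(x^*,\mu)-(\alpha\mu+v-Mx^*).$$

*Then $\ell(\mu)+|\hat x-x^*|^2\le C_S\,a^{-2}|\xi(\mu)|^2$.*

**Proof.** (a) For $|x|\le r$ and $|\mu|,|\mu'|\le S$, the formula for $\nabla F$ gives

$$|\nabla F(x,\mu)-\nabla F(x,\mu')|\le\big(1+2(1+S)r\big)|\mu-\mu'|.$$

Let $x=x^*(\mu)$ and $x'=x^*(\mu')$. By (R3) and then the two optimality conditions,

$$a|x-x'|^2\le\big(\nabla F(x',\mu)-\nabla F(x,\mu)\big)^T(x-x')\le\big(\nabla F(x',\mu)-\nabla F(x',\mu')\big)^T(x-x').$$

This bounds $|x-x'|$. Also $|\mu^Tx-\mu'^Tx'|\le r|\mu-\mu'|+S|x-x'|$.

(b) Let $Q$ be the objective of (2), and put $d=\hat x-x^*$. Optimality gives $\nabla Q(\hat x)^Td\ge0$ and $\nabla F(x^*,\mu)^Td\le0$. Hence

$$a|d|^2\le\nabla Q(x^*)^Td=\nabla F(x^*,\mu)^Td-\xi^Td.$$

It follows that $|d|\le|\xi|/a$ and $-\nabla F(x^*,\mu)^Td\le|\xi||d|$. The Hessian of $F(\cdot,\mu)$ has norm at most $1+S^2$ everywhere. Therefore $\ell\le|\xi||d|+\frac12(1+S^2)|d|^2$. ∎

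The second lemma says that $\nabla G$ is almost affine on any distribution with a small Poincaré constant. Repeated use of that inequality is a known device [2, 4], as is the use of an independent copy [7]. We write $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor, and $W'=(1,Z')$.

**Lemma 2.** *Assume (R1). Let $w$ be a bounded random vector such that $\operatorname{Var}f(w)\le\rho E|\nabla f(w)|^2$ for every $C^1$ function $f$ with bounded gradient. Put $\bar H=EH(w)$. Then, for every $T>0$,*

$$E\big|\nabla G(w)-E\nabla G(w)+\bar H(w-Ew)\big|^2\le2\rho^2E\big[|W^TW'|^3;\ |Z|,|Z'|\le T\big]+2\rho E\big[|W|^2;\ |Z|>T\big].$$

**Proof.** Write $G=G_1+G_2$, where $G_1$ is the contribution of $|Z|\le T$. Put $H_j=-\nabla^2G_j$ and $\bar H_j=EH_j(w)$. The vector

$$\zeta_j(w)=\nabla G_j(w)-E\nabla G_j(w)+\bar H_j(w-Ew)$$

has mean zero and Jacobian $\bar H_j-H_j(w)$. Applying the hypothesis to each coordinate gives

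$$E|\zeta_j|^2\le\rho\,E\|H_j(w)-\bar H_j\|_F^2.$$

Since $0\preceq H_2\preceq I$,

$$E\|H_2-\bar H_2\|_F^2\le E\|H_2\|_F^2\le E\operatorname{tr}H_2\le E\big[|W|^2;\ |Z|>T\big].$$

The entries of $H_1$ are $C^1$ with bounded gradients. A second application of the hypothesis gives

$$E\|H_1-\bar H_1\|_F^2\le\rho\,E\|\nabla^3G_1(w)\|_F^2.$$

For each fixed $w$,

$$\|\nabla^3G_1(w)\|_F^2=E_{Z,Z'}\big[u'''(w^TW)\,u'''(w^TW')\,(W^TW')^3;\ |Z|,|Z'|\le T\big].$$

Now use $|u'''|\le1$ and $|\zeta_1+\zeta_2|^2\le2|\zeta_1|^2+2|\zeta_2|^2$. ∎

**Proof of the theorem.** Let $w=(y,x)=w(\tilde\mu)$. By Lemma 1(a), this is a bounded $b$-Lipschitz function of $\mu$. By (4) and the chain rule, it satisfies the hypothesis of Lemma 2 with $\rho=b^2\tau$. In particular,

$$\operatorname{Var}y\le\rho,\qquad\operatorname{Var}p(w)\le\rho. \tag{9}$$

Take the data (8). Then $\alpha=Ep(w)$ and $v=Eq(w)+M\,Ex$, and

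$$\bar H=\begin{pmatrix}h_0&h^T\\h&M\end{pmatrix}$$

for some $h_0$ and $h$. By (R1) and (R3), $aI\preceq M\preceq I$ and $|h|\le1$. The residual of Lemma 1(b) is

$$\xi(\tilde\mu)=(p(w)-\alpha)\tilde\mu-h(y-Ey)+\big[q(w)-Eq(w)+h(y-Ey)+M(x-Ex)\big].$$

The first two terms are controlled by (9). The bracket consists of the last $n$ coordinates of the vector in Lemma 2. Since $|W^TW'|^3\le4+4|Z^TZ'|^3$, $|W|^2=1+|Z|^2$ and $\tau\le1$, we obtain

$$E|\xi(\tilde\mu)|^2\le C_S\,b^4\Delta. \tag{10}$$

Lemma 1 now gives (6).

For (7), condition on $Z'$ and then apply Minkowski's inequality:

$$E|Z^TZ'|^3\le\beta\,E|Z|^3\le\beta\Big(\sum_i(E|Z_i|^3)^{2/3}\Big)^{3/2}\le\beta^2n^{3/2}.$$

Letting $T\to\infty$ in (5) proves (7).

Finally, the uniform distribution on the ball is the projection of the uniform distribution on the sphere of radius $S$ in $\mathbb R^{n+2}$. By spherical concentration [9], every 1-Lipschitz $f$ satisfies

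$$\Pr\{f(\mu)>Ef(\mu)+s\}\le e^{-ns^2/(2S^2)}.$$

The function $|\xi|$ is $C$-Lipschitz on the ball. By (10), $|\xi|^2\le C(\Delta+t/n)$ with probability at least $1-e^{-t}$, and Lemma 1(b) applies. The last assertion is the case $t=\sqrt n$. ∎

The form of $G$ as an expectation is essential to this argument. A bound on the operator norm of $\nabla^3G$ alone would give $\|\nabla^3G\|_F^2=O(n^2)$, and hence no decay when $\tau$ is of order $1/n$. Absolute third moments improve $n^2$ to $n^{3/2}$.

At the cost of a slower rate, all three regularity conditions can be removed.

**Theorem 2.** *Let $u$ be any concave 1-Lipschitz function. Let $\mu$ satisfy (4), let $S>0$, and suppose that $\Delta\le1$. Then there are data such that*

$$E\left[\sup_{x\in K}\frac{F(x,\mu)-F(\hat x(\mu),\mu)}{1+|x|^2};\ |\mu|\le S\right]\le C_S\,\Delta^{1/33}.$$

**Remark.** This includes piecewise linear utilities and shortfall penalties. The denominator is needed because the supremum in (1) may now be infinite. We have not tried to optimize the exponent.

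**Proof of the theorem.** Let $\eta=\Delta^{1/33}$, let $g_0$ be standard normal, and put

$$\bar u(y)=E\,u(y+\eta g_0),\qquad u_\eta(y)=\bar u(y)-\eta y^2/2.$$

Then $\bar u$ is smooth and concave, $|\bar u-u|\le\eta$ and $|\bar u'|\le1$. Gaussian integration by parts gives $|\bar u''|\le1/\eta$ and $|\bar u'''|\le2/\eta^2$. By Remark 1, the utility $\frac12\eta^2u_\eta$ defines a regular problem with $a=\eta^3/2$ and $r=S/a$.

Take the data given by Theorem 1 for that problem. The loss $\ell_\eta$, measured with $u_\eta$, satisfies

$$E[\ell_\eta;\ |\mu|\le S]\le C_S\,\eta^{-2}a^{-10}\Delta\le C_S\,\eta.$$

Let $F_\eta$ be the expected utility for $u_\eta$. For $x\in K$ and $|\mu|\le S$,

$$F(\hat x,\mu)\ge F_\eta(\hat x,\mu)-\eta\ge F_\eta(x,\mu)-\ell_\eta-\eta\ge F(x,\mu)-\ell_\eta-2\eta-\tfrac12\eta(1+S^2)|x|^2.$$

The assertion follows. ∎

## 2. COMPUTING THE DATA

Formula (8) involves the optimal portfolio for every forecast. Although $M$ has $n^2$ entries, a sample whose size does not depend on $n$ is enough.

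**Algorithm for constructing and using problem (3).**

*Step 0 (Sampling).* Draw $k$ independent copies of $\mu$ and project them on the ball of radius $S$, obtaining $\mu_1,\dots,\mu_k$.

*Step 1 (Main computation).* Solve (1) for each of them. Put $x_j=x^*(\mu_j)$ and $Y_j=x_j^T(\mu_j+Z)$.

*Step 2 (Averaging).* Let $\alpha_k,\ q_k,\ M_k,\ \bar x_k$ be the respective averages over $j$ of

$$E_Z\,u'(Y_j),\qquad E_Z[u'(Y_j)Z],\qquad E_Z[-u''(Y_j)ZZ^T],\qquad x_j.$$

Put $v_k=q_k+M_k\bar x_k$.

*Step 3 (Selection).* For each later forecast $\mu$, solve (2), or its form (3), with the data $\alpha_k,v_k,M_k$.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose that Steps 1–3 are carried out exactly and that the later forecast is independent of the sample. Then $M_k\succeq aI$ and*

$$E[\ell(\mu);\ |\mu|\le S]\le C(\Delta+1/k).$$

**Remark.** Step 3 uses neither the utility function nor the distribution of $Z$. Since $M_k$ is symmetric positive definite, Theorem 2 of [14] applies to (3), and the parametric algorithm uses only $1\times1$ diagonal pivots. We make no claim about their number.

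**Proof of the theorem.** Condition (R3) gives $M_k\succeq aI$. Keep the notation of the proof of Theorem 1, and let $\xi_k$ be the residual for the sampled data. At $\tilde\mu$,

$$\xi_k-\xi=(\alpha-\alpha_k)\tilde\mu+(Eq(w)-q_k)+(M_k-M)(x-Ex)+M_k(Ex-\bar x_k).$$

Given $\mu$, each of the first three terms is a centered average of $k$ independent vectors of length at most $C$. So is $Ex-\bar x_k$, and $M_k$ has operator norm at most one. Hence $E|\xi_k-\xi|^2\le C/k$. Apply (10) and Lemma 1(b). ∎

## 3. THE INDEX AND GROUP MODELS

The large problems solved in [14] exploit the structure of $V$, so it is useful to know when $V$ can be kept. In the original coordinates, consider the $m$-index model

$$Z=Lf+\Sigma^{1/2}\varepsilon,\qquad V=\Sigma+LL^T. \tag{11}$$

Here $L$ is $n\times m$, the matrix $\Sigma$ is positive diagonal, and $(f,\varepsilon)$ has mean zero and identity covariance. The covariance matrix of the $N$-group model has this form with $m=N$ when its group matrix is positive semidefinite.

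**Theorem 4.** *Assume (11) and the hypotheses of Theorem 1. Suppose that the $\varepsilon_i$ are mutually independent and that $E\varepsilon_i^4\le\kappa$. Then there are data with $M=\gamma V$, where $a\le\gamma\le1$, such that*

$$E\big[\ell(\mu);\ \mu^TV^{-1}\mu\le S^2\big]\le C\big(\tau(m+\kappa)+n\tau^2\big).$$

*For $\tau=O(1/n)$, this is $O((m+\kappa)/n)$.*

**Remark.** The indices need no moments beyond the second and need not be independent of the residuals. After division by $\gamma$, problem (3) is the complementarity problem of [14] with only its constant column changed. The special implementations described there therefore apply.

**Proof of the theorem.** Return to standardized coordinates. With $U=(1,f,\varepsilon)$, we have $W=BU$ for a matrix $B$ satisfying $BB^T=I$. Fix $w$, and put

$$\varphi=-u''(w^TW)\in[0,1],\qquad c(w)=E_U\varphi,\qquad N=E_U[\varphi UU^T]-c(w)I.$$

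Then $H(w)-c(w)I=BNB^T$. The matrix $N$ has operator norm at most one, so its first $m+1$ rows and columns contribute at most $2(m+1)$ to $\|N\|_F^2$.

We bound the remaining block $N_0$ by the duality argument of [2, Section 5]. Independence gives

$$\operatorname{Var}(\varepsilon^TN_0\varepsilon)=\sum_i(N_0)_{ii}^2(E\varepsilon_i^4-1)+2\sum_{i\ne j}(N_0)_{ij}^2\le2\kappa\|N_0\|_F^2.$$

Hence

$$\|N_0\|_F^2=E_U\big[\varphi\,(\varepsilon^TN_0\varepsilon-\operatorname{tr}N_0)\big]\le\sqrt{2\kappa}\,\|N_0\|_F.$$

Consequently, for every $w$,

$$\|H(w)-c(w)I\|_F^2\le2(m+1+\kappa).$$

Now let $w=w(\tilde\mu)$ and $\rho=b^2\tau$, and put $\gamma=Ec(w)$. Since $c(w)$ is a diagonal entry of $H(w)$, we have $a\le\gamma\le1$. Also $|\nabla c|=|E_Z[u'''(w^TW)W]|\le1$, so $\operatorname{Var}c(w)\le\rho$. One application of the Poincaré inequality yields

$$E\big|\nabla G(w)-E\nabla G(w)+\gamma(w-Ew)\big|^2\le\rho\,E\|H(w)-\gamma I\|_F^2\le\rho\big(4(m+1+\kappa)+2(n+1)\rho\big).$$

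Take $\alpha=Ep(w)$, $M=\gamma I$ and $v=Eq(w)+\gamma Ex$. The residual $\xi(\tilde\mu)$ is $(p(w)-\alpha)\tilde\mu$ plus the last $n$ coordinates of the vector just estimated. Inequality (9) and Lemma 1(b) complete the proof. ∎

## 4. NECESSITY AND SHARPNESS

We now consider a sequence of markets, with a standardized vector $Z=Z_n$ in each dimension $n$.

**Theorem 5.** *(i) Suppose that the variables $|Z_n|^2/n$ are uniformly integrable. Then the following are equivalent.*

*(a) For every $\delta>0$,*

$$\frac1nE\big[(Z^TZ')^2;\ |Z^TZ'|>\delta n\big]\to0.$$

*(b) For every sequence of regular problems in these markets with common constants $a,r,S$, and every sequence of forecasts satisfying (4) with $\tau=O(1/n)$, there are data for which $E[\ell(\mu);\ |\mu|\le S]\to0$.*

*(ii) There are markets with $\beta$ bounded, regular problems with common constants, and normal forecasts with $\tau=O(1/n)$, such that for all large $n$ every choice of data has*

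$$E[\ell(\mu);\ |\mu|\le S]\ge c/\sqrt n,$$

*where $c>0$ is an absolute constant.*

**Remark 1.** Under the hypothesis of (i), conditioning on $Z'$ shows that (a) holds if, for every $\delta>0$,

$$\sup_{|\theta|=1}E\big[(\theta^TZ)^2;\ |\theta^TZ|>\delta\sqrt n\big]\to0.$$

Thus the equivalence can fail only if some portfolio draws a fixed share of its variance from outcomes at least of order $\sqrt n$ standard deviations from its mean. A uniform bound on portfolio moments of any order above two gives both (a) and the hypothesis of (i). Condition (a) fails when $Z$ is uniform on the $2n$ signed coordinate vectors of length $\sqrt n$.

The negative assertions use the test problem

$$K=\mathbb R^n,\qquad u(y)=\tfrac12\big(y-\tfrac12y^2+\eta\cos y\big),\qquad\mu\sim N(0,\sigma^2I/n),\qquad S=2\sigma. \tag{12}$$

For $0<\eta\le1/2$, it is regular with $a=1/4$ and $r=4S$. Like quadratic utility, this $u$ is not increasing on the whole line. We do not assert necessity or sharpness within the smaller classes of increasing utilities or long-only restrictions.

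In (12), every choice of data makes $\hat x$ an affine function of $\mu$. Put

$$\Lambda=n^{-3}E\Big[(Z^TZ')^4\,e^{-(|Z|^2+|Z'|^2)/n}\Big].$$

The Appendix gives absolute positive constants $\sigma,\eta_0,c,C,n_0$ such that, for $n\ge n_0$ and $0<\eta\le\eta_0$, every affine rule satisfies

$$E[\ell(\mu);\ |\mu|\le S]^{1/2}\ge c\,\eta\sqrt\Lambda-C\eta^2-C/\sqrt n. \tag{13}$$

The term $C\eta^2$ may be omitted if $Z$ and $-Z$ have the same distribution.

**Proof of the theorem.** (i) Assume (a), and take $T^2=\lambda n$ in (5). Since $E(Z^TZ')^2=n$,

$$E\big[|Z^TZ'|^3;\ |Z|,|Z'|\le T\big]\le\delta n^2+\lambda n\,E\big[(Z^TZ')^2;\ |Z^TZ'|>\delta n\big].$$

Let $n\to\infty$, then $\delta\to0$, and then $\lambda\to\infty$. Uniform integrability controls the last term of (5). Hence $\Delta\to0$, and Theorem 1 gives (b).

Conversely, apply (b) to (12). Inequality (13) gives $\limsup\sqrt\Lambda\le C\eta/c$ for every small $\eta>0$. Thus $\Lambda\to0$. For any $\lambda>0$,

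$$\frac1nE\big[(Z^TZ')^2;\ |Z^TZ'|>\delta n\big]\le\delta^{-2}e^{2\lambda}\Lambda+2E\big[|Z|^2/n;\ |Z|^2>\lambda n\big].$$

This proves (a).

(ii) Let $\nu=\lceil n^{3/2}\rceil$. Let $X$ be a $\nu\times n$ matrix of independent standard normal variables, with rows $g_i^T$. Chevet's inequality, in the form proved by Gordon [6], states that

$$E\max_{|\theta|=1}\|X\theta\|\le E\|g\|+\sqrt n$$

for any norm on $\mathbb R^\nu$ bounded by the Euclidean norm, where $g$ is standard normal. For the $\ell_3$ norm, the right side is at most $3\nu^{1/3}$. Hence, with probability at least $1/2$,

$$\frac1\nu\sum_i|\theta^Tg_i|^3\le216\,|\theta|^3\quad\text{for all }\theta.$$

The standard Gaussian bounds on singular values and lengths [6, 9] show that, with probability tending to one, the eigenvalues of $\hat V=X^TX/\nu$ and all the numbers $|g_i|^2/n$ lie in $[1/2,2]$. Fix a matrix with all these properties.

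Let $Z=\pm\hat V^{-1/2}g_i$, with the sign and the index uniform and independent. Then $Z$ is symmetric and standardized, $\beta\le216\cdot2^{3/2}$, and $n/4\le|Z|^2\le4n$. The event that $Z$ and $Z'$ have the same index gives

$$\Lambda\ge n^{-3}\nu^{-1}(n/4)^4e^{-8}\ge c'/\sqrt n.$$

Now use the symmetric case of (13) with $\eta=\eta_0$. ∎

**Remark 2.** In Theorem 1, $M$ cannot in general be a multiple of $V$. Use (12) with $\eta=\eta_0$ and $n$ even. Let $Z$ be an equal mixture of $N(0,\Sigma_+)$ and $N(0,\Sigma_-)$, where $\Sigma_\pm=\operatorname{diag}(I,(1\pm\frac12)I)$ has blocks of order $n/2$. Then $V=I$ and $\beta$ is bounded. Gaussian integration by parts turns the optimality condition into

$$4p\,\mu=(c_+\Sigma_++c_-\Sigma_-)x,\qquad c_\pm=1+\eta\cos(\mu^Tx)\,e^{-x^T\Sigma_\pm x/2}.$$

Thus $x^*=(t_1\mu^{(1)},t_2\mu^{(2)})$. With probability tending to one, $|\mu|\le S$ and both blocks of $\mu$ have length at least $\sigma/2$. On this event, $c_--c_+$ and hence $t_2-t_1$ exceed a positive constant.

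A rule with $M=\gamma I$ has the form $t\mu+v'$ with $t$ and $v'$ fixed. With probability tending to one, each block of $\mu$ makes an angle of at least $\pi/4$ with a fixed line containing the corresponding block of $v'$. Therefore $|\hat x-x^*|$, and with it the loss, stays bounded away from zero with probability tending to one.

## APPENDIX

It remains to prove (13). Here $c$ and $C$ denote absolute positive constants, and $\|X\|_2=(E|X|^2)^{1/2}$.

**Theorem.** *There are absolute constants $\sigma,\eta_0,c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\eta\le\eta_0$, and let $Z$ have mean zero and identity covariance. Then (13) holds in problem (12) for every affine rule $\hat x$. If $Z$ is symmetric, it holds without the term $C\eta^2$.*

Write $\mu=\sigma g/\sqrt n$, with $g$ standard normal. The event $\mathcal E=\{|\mu|>S\}=\{|g|^2>4n\}$ has probability at most $e^{-cn}$. Put

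$$x=x^*(\tilde\mu),\qquad y=\tilde\mu^Tx,\qquad\bar x=Ex,\qquad\bar y=Ey,\qquad J=E[xg^T].$$

Then $x_1=\bar x+Jg$ is the orthogonal projection of $x$ on the affine functions of $g$. Let $D=\|x-x_1\|_2$. We need the following lemma.

**Lemma.** *The constants $\sigma,\eta_0,n_0$ can be fixed so that $|\bar y|\le1/2$, $|\bar x|\le2\eta$, and all singular values of $J$ lie between $\sigma/(2\sqrt n)$ and $3\sigma/(2\sqrt n)$. If $Z$ is symmetric, then $\bar x=0$.*

**Proof.** Take $S\le1/4$. Since $|x|\le4S$, we have $|\bar y|\le1/2$. With $R=\mu+Z$, the optimality condition is

$$(I+\mu\mu^T)x^*=\mu-\eta\,E_Z[\sin(x^{*T}R)\,R].$$

On the ball $|\mu|\le S$, therefore, $x^*$ is within $2\eta$ of the odd function $\mu/(1+|\mu|^2)$. Hence $|\bar x|\le2\eta$. If $Z$ is symmetric, then $F(-x,-\mu)=F(x,\mu)$, so $x^*$ is odd and $\bar x=0$.

By the implicit function theorem,

$$\frac{\partial x^*}{\partial\mu}=\Big(E_Z[-u''(x^{*T}R)RR^T]\Big)^{-1}\Big(pI+E_Z[u''(x^{*T}R)R]\,x^{*T}\Big).$$

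On the ball, each matrix in large parentheses is within $C(S+\eta)$ of $\frac12I$ in operator norm. Fix $\sigma$ and $\eta_0$ so small that $p\ge1/4$ and the Jacobian is within $1/4$ of $I$ there.

Gaussian integration by parts gives $J=E[\partial x/\partial g]$. The matrix $(\sqrt n/\sigma)\,\partial x/\partial g$ is within $1/4$ of $I$ off $\mathcal E$, and has norm at most $5/4$ on $\mathcal E$. Its mean is therefore within $1/2$ of $I$ for large $n$. ∎

**Proof of the theorem.** We divide the proof into four steps.

**1. The loss bounds $D$.** Orthogonality gives

$$E|x-\hat x|^2=D^2+E|x_1-\hat x|^2.$$

Every Gaussian vector $X$, centered or not, satisfies $E|X|^4\le3(E|X|^2)^2$. Also $x$ is bounded and $\|x_1\|_2\le\|x\|_2$. By the Cauchy–Schwarz inequality,

$$E\big[|x-\hat x|^2;\ \mathcal E\big]\le C\Pr(\mathcal E)^{1/2}\big(1+E|x_1-\hat x|^2\big).$$

For large $n$, subtraction yields $E[|x-\hat x|^2;\ \mathcal E^c]\ge D^2-C/n$. Strong concavity gives $\ell\ge\frac18|x^*-\hat x|^2$. Consequently,

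$$D\le C\,E[\ell;\ |\mu|\le S]^{1/2}+C/\sqrt n. \tag{14}$$

**2. The gradient is almost linear along $x_1$.** Put

$$\Phi(g)=q(\bar y,x_1)=E_Z\big[u'(\bar y+\bar x^TZ+g^TJ^TZ)\,Z\big].$$

The optimality condition is $q(y,x)=-p(y,x)\tilde\mu$. By (9), both $y$ and $p(y,x)$ have variance at most $C/n$. Also $\|\tilde\mu-\mu\|_2\le C/\sqrt n$, and $q$ is 1-Lipschitz. Writing $\bar p=Ep(y,x)$, we obtain

$$\|\Phi+\bar p\,\mu\|_2\le D+C/\sqrt n. \tag{15}$$

**3. The cubic part of $\Phi$.** Let

$$h_{ijk}(g)=g_ig_jg_k-\delta_{ij}g_k-\delta_{ik}g_j-\delta_{jk}g_i.$$

These Hermite polynomials are orthogonal to all affine functions. The projection of $\Phi$ on their span has squared norm $\frac16\sum_{i,j,k}|E[\Phi h_{ijk}]|^2$.

Since $u'$ grows linearly and $Z$ has second moments, we may exchange the expectations over $g$ and $Z$. Three integrations by parts, with $Z$ fixed, give

$$E[\Phi h_{ijk}]=E\big[\psi(Z)\,Z\,(J^TZ)_i(J^TZ)_j(J^TZ)_k\big],$$

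where

$$\psi(z)=E_g\,u''''(\bar y+\bar x^Tz+g^TJ^Tz)=\tfrac12\eta\cos(\bar y+\bar x^Tz)\,e^{-|J^Tz|^2/2}.$$

For a function $f$ with Gaussian decay, define the seminorm

$$[f]=n^{-3/2}\big\|E[f(Z)Z^{\otimes4}]\big\|_F=\Big(n^{-3}E\big[f(Z)f(Z')(Z^TZ')^4\big]\Big)^{1/2}.$$

The smallest singular value of $I\otimes J^T\otimes J^T\otimes J^T$ is at least $(\sigma/(2\sqrt n))^3$. Hence (15) implies

$$c\,[\psi]\le D+C/\sqrt n. \tag{16}$$

**4. Comparison with $\Lambda$.** Let $\omega(z)=e^{-|z|^2/n}$, so that $[\omega]=\sqrt\Lambda$. Let $\Gamma=\{z:|\bar x^Tz|\le1/2\}$. By the lemma and $\cos1>1/2$, we have $\psi\ge\eta\omega/4$ on $\Gamma$. The second expression for $[f]$ shows that the seminorm is monotone on nonnegative functions. Therefore

$$[\psi1_\Gamma]\ge\tfrac14\eta\,[\omega1_\Gamma].$$

Both $|\psi|/\eta$ and $\omega$ are bounded by $e^{-\sigma^2|z|^2/(8n)}$. Suppose that $|f|$ has this bound and that $f$ vanishes on $\Gamma$. Then $|f(z)||z|^2\le Cn$ and $|f(z)||z|^4\le Cn^2$. Using $(Z^TZ')^4\le|Z|^2|Z'|^2(Z^TZ')^2$ and integrating first over $Z'$, we get

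$$[f]^2\le Cn^{-2}E\big[|f(Z)||Z|^4\big]\le C\Pr\{Z\notin\Gamma\}\le C|\bar x|^2.$$

The last step is Chebyshev's inequality. Applying this to the parts of $\psi/\eta$ and $\omega$ outside $\Gamma$, and using the triangle inequality, gives

$$[\psi]\ge\tfrac14\eta\sqrt\Lambda-C\eta|\bar x|.$$

Combine this with (14) and (16). By the lemma, $|\bar x|\le2\eta$ in general and $\bar x=0$ in the symmetric case. Both assertions follow. ∎
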